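# The Capacity Cost of Monotonic Distillation under Unknown Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distillation aims to improve a student without consulting the reward, on the premise that the teacher is better on average. Agrawal, Fein-Ashley and Rashidinejad (2026) showed that a forward cross-entropy natural-gradient step of size $\eta$ gains $\eta\Delta+O(\eta^2)$ in reward, where $\Delta$ is the teacher's advantage. They assume a frozen state distribution and a realizability condition that tabular policies satisfy. We determine how much of this guarantee survives in smaller policy classes.

We study classes that contain the teacher, approximate every deterministic response, and have probability superlevel sets of VC dimension at most $d$. The number of responses is at least polynomial in $d$ and $1/\eta$. Guarantees must cover every student–teacher pair in the class and every $[0,1]$-valued reward that favors the teacher.

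For fixed $\eta\le1/2$, the smallest remainder over all such classes and deterministic updates is $(1+o(1))h(\eta)/\log d$, where $h$ is binary entropy. Along continuous training paths from student to teacher, the smallest worst-case drop below the initial reward is $(1+o(1))/\log_2d$. If the teacher leads by a fixed margin $\gamma\in(0,1)$, it is $\Theta_\gamma(d^{-1/(\lceil1/\gamma\rceil-1)})$. We also determine the optimal remainder of a randomized step up to universal constants, for failure probability at most $1/32$. Explicit classes attain all of these bounds.

## 1 Introduction

Self-distillation turns feedback on a model's attempts into a teacher, and then trains the model to imitate that teacher. The reward need never be evaluated. This makes the approach attractive where verification is difficult, but it leaves the learner unable to see whether an update helped. Any guarantee must hold for all rewards consistent with the teacher being better.

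Agrawal et al. (2026) formalized this problem. They showed that a reverse-KL update can lower the reward even when the teacher's advantage $\Delta$ is positive. For their method, DistIL, they proved that a natural-gradient step under a frozen state distribution satisfies
$$J(\pi_{\theta'})=J(\pi_\theta)+\eta\Delta+O(\eta^2).\tag{1}$$
This is their Proposition 4. It assumes that the direction toward the teacher lies in the student's tangent space. They verify the assumption for tabular softmax policies and regard it as mild for rich classes.

A language model has far fewer parameters than possible responses. We ask how close a model of limited size can come to (1), with the objective, the optimizer and the architecture all chosen freely.

### 1.1 Contributions

Our results concern classes of dimension at most $d$ that approximate every deterministic response (Definition 1), on a sufficiently large response space. They are worst-case over rewards in $[0,1]$ and over students and teachers in the class.

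**The optimal remainder.** For fixed $\eta\le1/2$, the best deterministic replacement for the $O(\eta^2)$ term is $(1+o(1))h(\eta)/\log d$ (Theorems 1 and 4). For $\eta\le1/d$, the remainder is of order $\eta$, as large as the promised gain.

**The optimal loss along a training path.** Even a teacher that the student represents exactly may be unreachable by a continuous path without a temporary loss. The optimal loss is $(1+o(1))/\log_2d$, so keeping it below $\varepsilon$ takes dimension $2^{(1+o(1))/\varepsilon}$. A fixed teacher margin $\gamma\in(0,1)$ lowers the required dimension to $\Theta_\gamma(\varepsilon^{-(\lceil1/\gamma\rceil-1)})$. The exponent jumps at $\gamma=1/2,1/3,\dots$ (Theorems 2, 4 and 5).

**The value of sampling.** Suppose a randomized step may fail with probability $\beta\le1/32$ for each fixed reward. For $\eta\le 1/2$, its optimal remainder has order
$$\min\Big\{\eta,\ \frac{h(\eta)}{\log d},\ \sqrt{\frac{\eta\log(1/\beta)}d}\Big\}$$
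(Theorem 3 and Corollary 1). The last term is attained using only samples from the teacher.

## 2 Background and Problem Formulation

**Distillation with an unknown reward.** Fix a prompt and a finite set $\mathcal Y$ of $N$ responses. For sequences of length $H$ over a vocabulary $\mathcal A$, we have $N=|\mathcal A|^H$. A policy is a distribution on $\mathcal Y$, a reward is a vector $r\in[0,1]^{\mathcal Y}$, and $J_r(\pi)=\langle r,\pi\rangle$. For a student $\pi$ and a teacher $\pi_T$, put
$$\Delta_r=J_r(\pi_T)-J_r(\pi),\qquad M_t=(1-t)\pi+t\pi_T.$$
Both policies belong to a class $\Pi$. The learner knows them exactly and has unlimited computation, but does not know $r$.

**Policy classes.** We use a measure of size that does not depend on the parameterization.

**Definition 1 (Expressive classes and dimension).** A class $\Pi$ is *expressive* if $\sup_{\pi\in\Pi}\pi(y)=1$ for every $y\in\mathcal Y$. Its *dimension* is the VC dimension of the sets $\{y:\pi(y)>t\}$, over $\pi\in\Pi$ and $t>0$.

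A network with a free output bias at each position is expressive. A model stored in $B$ bits has dimension at most $B+\log_2(N+1)$, because each policy has at most $N+1$ superlevel sets. A class of policies with supports of size at most $d$ has dimension at most $d$.

The proof of (1) uses the tangent condition in the form $\pi_T-\pi_\theta=(\nabla_\theta\pi_\theta)^\top u$ for some $u$. Suppose this holds at one $\theta$ for every teacher in an expressive class. Then the Jacobian's range contains all differences of point masses, so there are at least $N-1$ parameters. We therefore study approximate guarantees.

**Two measures of failure.** The first is the error in (1).

**Definition 2 (Remainder).**
$$\operatorname{rem}_\eta(\Pi)=\sup_{\pi,\pi_T\in\Pi}\ \inf_{\pi'\in\Pi}\ \sup_{r:\Delta_r\ge0}\big|J_r(\pi')-J_r(\pi)-\eta\Delta_r\big|.$$
The *randomized remainder* $\operatorname{rem}_{\eta,\beta}(\Pi)$ is the infimum of those $\varepsilon$ with the following property. Every pair admits a random $\pi'\in\Pi$ such that, for each fixed $r$ with $\Delta_r\ge0$, the absolute error above exceeds $\varepsilon$ with probability at most $\beta$.

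Replacing $r$ by $1-r$ negates $\Delta_r$ and preserves the absolute error. The restriction $\Delta_r\ge0$ can thus be dropped in both cases, and
$$\operatorname{rem}_\eta(\Pi)=\sup_{\pi,\pi_T\in\Pi}\inf_{\pi'\in\Pi}\operatorname{TV}(\pi',M_\eta).\tag{2}$$
Taking $\pi'=\pi$ shows that $\operatorname{rem}_\eta(\Pi)\le\eta$.

The second measure prescribes no rate of progress and counts only actual losses.

**Definition 3 (Dip).** For $\gamma\ge0$, let $\operatorname{dip}_\gamma(\Pi)$ be the infimum of those $\varepsilon\ge0$ for which every $\pi\in\Pi$ is joined to every $\pi_T\in\Pi$ by a continuous path $(\pi_t)$ in $\Pi$ with
$$J_r(\pi_t)\ge J_r(\pi)-\varepsilon\quad\text{for all }t\text{ and all }r\text{ with }\Delta_r\ge\gamma.\tag{3}$$
If there is no such $\varepsilon$, the dip is infinite.

Monotonic improvement along such paths would imply zero dip. Both definitions describe incremental training. An immediate jump to the teacher is excluded by the two-sided error in Definition 2 and by continuity in Definition 3.

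**Notation.** Throughout, $d\ge2$ is an integer and logarithms are natural unless a base is given. We write $h(t)=-t\log t-(1-t)\log(1-t)$. For vectors with equal sums, $\operatorname{TV}(p,q)=\frac12\|p-q\|_1=\max_r\langle r,p-q\rangle$. The symbols $\gtrsim$ and $\asymp$ hide universal constants.

## 3 Limitations of Non-Tabular Policy Classes

The results of this section hold for every objective and optimizer. Their proofs are in Appendix A.

### 3.1 Can a single step track the teacher's advantage?

**Theorem 1 (The remainder decays only logarithmically with dimension).** Let $\Pi$ be expressive with dimension at most $d$. Let $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $N\ge(4d/(\delta\eta))^6$. Then
$$\operatorname{rem}_\eta(\Pi)\ge\frac{(1-\delta)h(\eta)}{\log(4d/(\delta\eta))}.$$

By (2), a class with small remainder is nearly closed under mixing two of its members. The output of one update can serve as the student or the teacher of another. Starting from deterministic responses, repeated updates therefore build a policy spread over any chosen set. Each round adds $h(\eta)$ of entropy and costs one remainder in accuracy. A class of dimension $d$ cannot cover an arbitrary set much larger than $d$, so all accuracy must be lost after about $\log d/h(\eta)$ rounds.

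Since $\log(8d/\eta)\le4\log d+h(\eta)/\eta$, we have
$$\frac{h(\eta)}{\log(8d/\eta)}\ge\frac15\min\Big\{\eta,\frac{h(\eta)}{\log d}\Big\}.\tag{4}$$
With $\delta=1/2$ and $\eta\le1/d$, Theorem 1 gives a remainder of at least $\eta/10$. In this regime, no update beats standing still by more than a constant factor.

### 3.2 Reaching a better teacher can require losing reward

A learner might violate (1) and still never lose reward. The next theorem rules this out.

**Theorem 2 (Every small expressive class has a dip).** Let $\Pi$ be expressive with dimension at most $d$.

(a) For $\gamma\ge0$ and $\eta,\delta,N$ as in Theorem 1,
$$\operatorname{dip}_\gamma(\Pi)\ge\frac{(1-\delta)h(\eta)}{\log(4d/(\delta\eta))}-\gamma\eta.$$
In particular, $\operatorname{dip}_0(\Pi)\ge(1-\delta)/\log_2(8d/\delta)$ when $N\ge(8d/\delta)^6$.

(b) Let $\gamma\in(0,1)$ and $j=\lceil1/\gamma\rceil-1$. There are constants $c_\gamma,C_\gamma>0$ such that $N\ge C_\gamma d^4$ implies
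$$\operatorname{dip}_\gamma(\Pi)\ge c_\gamma d^{-1/j}.$$

Both bounds, reduced by $\tau$, also hold when continuous paths are replaced by finite sequences with steps of total variation at most $\tau$.

By part (b), zero dip at any fixed margin $\gamma<1$ requires dimension $\Omega_\gamma(N^{1/4})$, which is exponential in the response length.

Part (a) is informative at realistic sizes. Suppose a model with $8\times10^9$ sixteen-bit parameters is expressive on 270-bit responses. Take $d=2^{37}$ and $\delta=1/32$. For some student and teacher, every sequence of steps of size at most $\tau$ joining them loses at least $0.021-\tau$, under some reward for which the teacher is at least as good.

These losses come from not knowing the reward. If $r$ is known, policies supported on two responses suffice to avoid them. The learner moves linearly to the student's best response, then to the teacher's best response, and then to the teacher.

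> **Takeaway: Representing the teacher is not enough.** A path that is safe for all admissible rewards must pass near the mixtures of student and teacher. A small expressive class cannot provide such a path for every pair.

### 3.3 How much can randomization help?

A randomized step only needs to be accurate for a reward fixed before its coins are tossed. This helps, but by a limited amount.

**Theorem 3 (Lower bound for randomized updates).** Let $\Pi$ be expressive with dimension at most $d$. Let $\eta\in(0,1/2]$, $\beta\in(0,1/32]$ and $N\ge(8d/\eta)^6$. Then
$$\operatorname{rem}_{\eta,\beta}(\Pi)\gtrsim\min\Big\{\eta,\ \frac{h(\eta)}{\log d},\ \sqrt{\frac{\eta\log(1/\beta)}d}\Big\}.$$

The proof tests the update against a random binary reward. This splits its error into a part that is small in $\ell_1$ and a part that is smaller still in $\ell_2$. A smoothed version of the argument for Theorem 1 controls both.

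## 4 Distillation by Truncated Mixtures

Exact mixing enlarges the support at every step. To stay small, a class must discard some probability, and its members must always have something that is cheap to discard.

**Tails and truncation.** Fix a default response $y_0$, such as an abstention. Order the other responses by decreasing probability under $\pi$, with a fixed rule for ties. Let $\operatorname{tail}_k(\pi)$ be their total mass after the first $k$.

The truncation $T_u\pi$ removes mass $\min\{u,1-\pi(y_0)\}$ from the end of this list and adds it to $y_0$, splitting one response's mass if necessary. Thus $\operatorname{TV}(T_u\pi,\pi)\le u$. This is nucleus truncation (Holtzman et al., 2020), with a default response in place of renormalization.

**The Zipf class.** Define
$$\mathcal Z_d=\Big\{\pi:\operatorname{tail}_k(\pi)\le1-\frac{\log(k+1)}{\log d}\ \text{ for }0\le k\le d-1\Big\}.$$
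When every constraint is tight, the $k$-th response has probability $\log(1+1/k)/\log d\approx1/(k\log d)$. The class therefore consists of policies at least as concentrated as a Zipf law.

> **Algorithm 1: Truncated mixture**
>
> **Input:** $\pi,\pi_T\in\mathcal Z_d$ and $t\in(0,1)$.
> 1. Set $u=\log(1/(1-t))/\log d$ and $v=\log(1/t)/\log d$.
> 2. Return $\pi_t=(1-t)\,T_u\pi+t\,T_v\pi_T$.
>
> At the endpoints, set $\pi_0=\pi$ and $\pi_1=\pi_T$.

**Using a margin.** A teacher that leads by $\gamma$ can be truncated by $\gamma$ and remain as good as the student. For $\gamma\in(0,1)$ and $\varepsilon>0$, define
$$n(a)=\begin{cases}0,&a\le0,\\1,&0<a\le\gamma,\\ n(a-\varepsilon)+n(a-\gamma),&a>\gamma,\end{cases}$$
and
$$\mathcal P_{\gamma,\varepsilon}=\{\pi:\operatorname{tail}_{n(a)}(\pi)\le1-a\ \text{ for all }a\le1\}.$$
In this class, the learner follows three straight segments:
$$\pi\ \to\ T_\varepsilon\pi\ \to\ T_\gamma\pi_T\ \to\ \pi_T.\tag{5}$$

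**Using teacher samples.** Let $\mathcal E_d$ consist of the empirical distributions of lists of $d$ responses, with repetition allowed. The sampling update replaces each entry, independently with probability $\eta$, by a fresh teacher sample.

## 5 Theoretical Properties of the Constructions

These classes match the lower bounds of Section 3. The proofs are in Appendix B.

### 5.1 The Zipf class attains the sharp constant

**Theorem 4 (Guarantee for truncated mixtures).** The class $\mathcal Z_d$ is expressive and has dimension at most $d$. Algorithm 1 defines a continuous path in $\mathcal Z_d$ with $\operatorname{TV}(\pi_t,M_t)\le h(t)/\log d$. Consequently, for all $\eta\in(0,1)$ and $\gamma\ge0$,
$$\operatorname{rem}_\eta(\mathcal Z_d)\le\frac{h(\eta)}{\log d},\qquad\operatorname{dip}_\gamma(\mathcal Z_d)\le\frac{\log(1+d^{-\gamma})}{\log d}.$$

### 5.2 Margins and sampling give polynomial rates

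**Theorem 5 (Guarantee under a margin).** Let $\gamma\in(0,1)$, $j=\lceil1/\gamma\rceil-1$ and $d>2^j$. Put
$$\varepsilon=\frac{\gamma}{\lfloor(d-1)^{1/j}\rfloor-1}.$$
Then $\mathcal P_{\gamma,\varepsilon}$ is expressive, has dimension at most $d$, and satisfies $\operatorname{dip}_\gamma(\mathcal P_{\gamma,\varepsilon})\le\varepsilon$.

**Proposition 1 (Guarantee from teacher samples).** The class $\mathcal E_d$ is expressive and has dimension at most $d$. For $\eta,\beta\in(0,1)$,
$$\operatorname{rem}_{\eta,\beta}(\mathcal E_d)\le3\sqrt{\eta\log(2/\beta)/d}.$$

### 5.3 The optimal rates

A star denotes the infimum over expressive classes of dimension at most $d$.

**Corollary 1 (Optimal remainder and dip).** As $d\to\infty$ with $N\ge d^7$:

1. For fixed $\eta\in(0,1/2]$, $\ \operatorname{rem}^*_\eta=(1+o(1))\,h(\eta)/\log d$.
2. For $\gamma=c/\log d$ with $c\ge0$ fixed, $\ \operatorname{dip}^*_\gamma=(1+o(1))\log(1+e^{-c})/\log d$.
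3. For fixed $\gamma\in(0,1)$, $\ \operatorname{dip}^*_\gamma=\Theta_\gamma\big(d^{-1/(\lceil1/\gamma\rceil-1)}\big)$.

Moreover, for all $d\ge2$, $\eta\in(0,1/2]$, $\beta\in(0,1/32]$ and $N\ge(8d/\eta)^6$,
$$\operatorname{rem}^*_{\eta,\beta}\asymp\min\Big\{\eta,\ \frac{h(\eta)}{\log d},\ \sqrt{\frac{\eta\log(1/\beta)}d}\Big\}.$$

> **Takeaway: Sampling the teacher can save exponentially in capacity.** At a fixed step size and confidence, remainder $\varepsilon$ takes dimension $e^{\Theta(1/\varepsilon)}$ for deterministic updates, even with the full teacher distribution. For randomized updates it takes dimension $\Theta(1/\varepsilon^2)$.

## 6 Related Work

**Reward improvement in distillation.** The unknown-reward formulation and identity (1) are due to Agrawal et al. (2026), whose proof identifies the mixture direction. Sabbaghi et al. (2026) show that token-level forward-KL distillation can lower reward despite a stronger teacher, and they restore improvement by using observed rewards. Ge et al. (2026) give related examples for reverse KL. Those failures concern particular objectives. Our lower bounds apply to all updates that do not use the reward.

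**Representation and training paths.** Jing et al. (2026) study empirically which teachers a student can fit, and note that an arithmetic mixture of representable teachers may not be representable. *Moment-Matching Distillation* (arXiv:2612.50500) uses minimax duality to measure the teacher discrepancy that a given student can remove locally. Viano et al. (2026) bound the size of classes that contain a family of experts. Here the teacher is already in the class, and we optimize over the class itself.

Mixture updates go back to conservative policy iteration (Kakade and Langford, 2002). For a fixed reward, Müller and Montúfar (2021) construct improving paths in tabular MDPs, and Zeng et al. (2023) prove connectedness of superlevel sets for tabular and over-parameterized policies. We require one path to serve every admissible reward.

**Approximate convexity.** The closest mathematical work concerns sets that are nearly closed under convex combinations. Casini and Papini (1991) bound the distance from such a set to its convex hull by the convexity defect times the logarithm of the ambient dimension. Dilworth, Howard and Roberts (2000) show that this is sharp, using graphs of the entropy function over a full simplex, including examples in $\ell_1$.

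We borrow from this literature the accumulation of error along a tree of mixtures and the role of entropy. Our question concerns the VC dimension of the set itself, which may be arbitrarily smaller than the ambient dimension. We are not aware of earlier bounds on this quantity, or of counterparts to the margin and randomized results.

**Other tools.** The recursion in Theorem 1 is the entropy identity for variable-to-fixed codes (Tunstall, 1967). The recursion for $n(a)$ resembles the merge schedules of Bentley and Saxe (1980). Proposition 1 is a standard empirical approximation in the style of Maurey, and Lemma 3 is a form of the Rademacher tail bound of Montgomery-Smith (1990).

## 7 Conclusion

The improvement identity of DistIL cannot hold for all teachers in a small expressive class. We have found its best approximate replacement, together with the optimal reward loss on the way to a better teacher. Without a margin or randomization, accuracy costs exponential dimension. A fixed margin makes the cost polynomial for paths, and sampling makes it polynomial for single steps.

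The results are worst-case. They do not show that the teachers and rewards met in practice are hard, or that transformers attain the upper bounds. We have analyzed randomization only for single steps.

## Appendix A: Proofs for the limitations of non-tabular classes

Lemmas 1–4 are stated and proved in Appendix B.5. For $S\subseteq\mathcal Y$ and $z>0$, define
$$\Phi_{S,z}(p)=\sum_{y\in S}\min\{p(y),1/z\}.$$
This is the mass that $p$ places on $S$ when no response may count for more than $1/z$. For policies $p,q$, we have $\Phi_{S,z}(p)-\Phi_{S,z}(q)\le\operatorname{TV}(p,q)$.

### A.1 Proof of Theorem 1

Fix $\varepsilon>\operatorname{rem}_\eta(\Pi)$ and let $V(S,z)=\sup_{\pi\in\Pi}\Phi_{S,z}(\pi)$. We claim that
$$V(S,z)\ge1-\varepsilon\frac{\log(z/\eta)}{h(\eta)}\qquad\text{whenever }z\ge\eta\text{ and }|S|\ge\lfloor z/\eta\rfloor.\tag{6}$$
We induct on the least integer $k\ge0$ with $(1-\eta)^kz\le1$.

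If $z\in[\eta,1]$, then $S$ is nonempty and expressiveness gives $V(S,z)=1$.

Let $z>1$. Both $\eta z$ and $(1-\eta)z$ are at least $\eta$ and have a smaller induction index. Choose disjoint $S_1,S_2\subseteq S$ of sizes $\lfloor z\rfloor$ and $\lfloor(1-\eta)z/\eta\rfloor$. For any $\pi,\pi_T\in\Pi$, we have $M_\eta\ge\eta\pi_T$ and $M_\eta\ge(1-\eta)\pi$ pointwise. Hence
$$\Phi_{S,z}(M_\eta)\ge\eta\,\Phi_{S_1,\eta z}(\pi_T)+(1-\eta)\,\Phi_{S_2,(1-\eta)z}(\pi).\tag{7}$$
By (2), some member of $\Pi$ is within $\varepsilon$ of $M_\eta$. Taking suprema over $\pi$ and $\pi_T$ gives
$$V(S,z)\ge\eta V(S_1,\eta z)+(1-\eta)V(S_2,(1-\eta)z)-\varepsilon.$$
The induction closes because
$$\eta\log\frac{\eta z}{\eta}+(1-\eta)\log\frac{(1-\eta)z}{\eta}=\log\frac z\eta-h(\eta).\tag{8}$$

Now take $z=4d/\delta$ and $n=\lfloor z/\eta\rfloor$. Then $N\ge(z/\eta)^6>8n^4/\delta^2$, so Lemma 1 gives a set $S$ of size $n$ with $V(S,z)\le\delta$. By (6),
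$$\varepsilon\ge\frac{(1-\delta)h(\eta)}{\log(z/\eta)}.$$
Let $\varepsilon$ decrease to $\operatorname{rem}_\eta(\Pi)$. ∎

### A.2 Proof of Theorem 2

A continuous path contains a sequence with steps at most $\tau$ for every $\tau>0$, so it suffices to treat sequences. Suppose every pair is joined by such a sequence satisfying (3). By Lemma 2, every pair and every $\eta\in[0,1]$ admit $\pi'\in\Pi$ with
$$\operatorname{TV}(\pi',M_\eta)\le\varepsilon+\tau+\gamma\eta.\tag{9}$$
Part (a) follows from (2) and Theorem 1.

For part (b), note that $j\ge1$ and $j\gamma<1$. Set
$$\delta=\frac{1-j\gamma}{2j+2},\qquad\eta=\Big(\frac\delta{4d}\Big)^{1/j},\qquad m=\Big\lceil\frac{\log(1/\delta)}\eta\Big\rceil.$$
We show that $\varepsilon+\tau>\delta\eta$, which is the required bound. Suppose otherwise. Then the error in (9) is at most $(\gamma+\delta)\eta$.

Let $a_i=1-\delta-i(\gamma+2\delta)$, so that $a_j=\delta$. We claim that, for $0\le i\le j$, every set $S$ of size $m^i$ admits $p\in\Pi$ with $\Phi_{S,\eta^{-i}}(p)\ge a_i$. For $i=0$ this follows from expressiveness.

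For the inductive step, split a set $S$ of size $m^{i+1}$ into blocks $S_1,\dots,S_m$ of size $m^i$. Let $q_1,\dots,q_m\in\Pi$ be the corresponding policies. Start from any $p_0\in\Pi$, and obtain $p_l$ by applying (9) to student $p_{l-1}$ and teacher $q_l$. Define
$$w_l=\eta(1-\eta)^{m-l},\qquad\bar p=(1-\eta)^mp_0+\sum_{l=1}^mw_lq_l.$$
Each update multiplies the earlier error by $1-\eta$, so
$$\operatorname{TV}(p_m,\bar p)\le(\gamma+\delta)\eta\sum_{l\ge0}(1-\eta)^l=\gamma+\delta.$$
Since $w_l\le\eta$, every $y\in S_l$ satisfies
$$\min\{\bar p(y),\eta^{i+1}\}\ge w_l\min\{q_l(y),\eta^i\}.$$
Also $\sum_lw_l=1-(1-\eta)^m\ge1-\delta$. Therefore
$$\Phi_{S,\eta^{-(i+1)}}(p_m)\ge(1-\delta)a_i-\gamma-\delta\ge a_{i+1},$$
which proves the claim.

At $i=j$, every set $S$ of size $n=m^j$ admits a policy with $\Phi_{S,4d/\delta}\ge\delta$. But $n\le(2\log(1/\delta))^j\cdot4d/\delta$. For sufficiently large $C_\gamma$, the assumption $N\ge C_\gamma d^4$ thus gives $N>8n^4/\delta^2$. This contradicts Lemma 1. ∎

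### A.3 Proof of Theorem 3

Fix $\varepsilon>\operatorname{rem}_{\eta,\beta}(\Pi)$ and let $s=\lfloor\log_{32}(1/\beta)\rfloor\ge1$. Then $s\asymp\log(1/\beta)$ and $2\beta<(3/32)^s$. Define
$$\varphi_z(u)=\frac{1-e^{-zu}}z,\qquad\Psi_{S,z}(p)=\sum_{y\in S}\varphi_z(p(y)).$$
We have $\Psi_{S,z}\le\Phi_{S,z}$. Because $\varphi_z$ is nonnegative and increasing on $[0,\infty)$, and $\varphi_z(tu)=t\varphi_{tz}(u)$, inequality (7) also holds for $\Psi$.

**One update.** Fix $S,z,\pi,\pi_T$. Let $\pi'$ be the random update and put $v=M_\eta-\pi'$. For each reward $r$, the event $\langle r,v\rangle>\varepsilon$ has probability at most $\beta$.

Let $\sigma$ be an independent uniform sign vector and apply this to $r=(1+\sigma)/2$. Since $v$ sums to zero,
$$\mathbb E_{\pi'}\Pr_\sigma[\langle\sigma,v\rangle>2\varepsilon]\le\beta.$$
By Markov's inequality, the inner probability is at most $2\beta$ with probability at least $1/2$ over $\pi'$.

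Next consider the fixed reward $r_*(y)=\mathbf 1\{y\in S\}e^{-zM_\eta(y)}$. Since $\beta<1/2$, some realization of $\pi'$ satisfies both
$$\Pr_\sigma[\langle\sigma,v\rangle>2\varepsilon]\le2\beta\qquad\text{and}\qquad\langle r_*,v\rangle\le\varepsilon.$$
Fix this realization. Lemma 3 gives a set $A$ with
$$\sum_{y\in A}|v(y)|\le4\varepsilon,\qquad\sum_{y\notin A}v(y)^2\le16\varepsilon^2/s.$$
On $[0,\infty)$ we have $0\le\varphi_z'\le1$ and $|\varphi_z''|\le z$. Thus, for $y\in S$,
$$\varphi_z(\pi'(y))\ge\varphi_z(M_\eta(y))-r_*(y)v(y)-\min\{|v(y)|,\ zv(y)^2/2\}.$$
Summing over $S$ yields
$$\Psi_{S,z}(\pi')\ge\Psi_{S,z}(M_\eta)-5\varepsilon-8z\varepsilon^2/s.\tag{10}$$

**Iteration.** Put
$$G(z)=\frac{5\varepsilon\log(z/\eta)}{h(\eta)}+\frac{8z\varepsilon^2}{s\eta}.$$
By (8) and the inequality $1-\eta^2-(1-\eta)^2\ge\eta$,
$$G(z)-\eta G(\eta z)-(1-\eta)G((1-\eta)z)\ge5\varepsilon+8z\varepsilon^2/s.$$
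For $z\in[\eta,1]$ and nonempty $S$, we have $G(z)\ge0$, and expressiveness gives $\sup_\Pi\Psi_{S,z}\ge\varphi_z(1)\ge1-1/e$. The induction of Appendix A.1, using (7) for $\Psi$ and (10), now gives
$$\sup_\Pi\Psi_{S,z}\ge1-1/e-G(z)\qquad\text{whenever }z\ge\eta\text{ and }|S|\ge\lfloor z/\eta\rfloor.$$

Apply Lemma 1 with $\delta=1/2$ and $n=\lfloor8d/\eta\rfloor$. It follows that $G(8d)\ge1/2-1/e>1/8$. One of the two terms of $G(8d)$ is at least $1/16$, so
$$\varepsilon\ge\min\Big\{\frac{h(\eta)}{80\log(8d/\eta)},\ \frac1{32}\sqrt{\frac{s\eta}d}\Big\}.$$
Inequality (4) completes the proof. ∎

## Appendix B: Proofs for the properties of the constructions

### B.1 Proof of Theorem 4

Every point mass lies in $\mathcal Z_d$. The constraint at $k=d-1$ limits supports to $d$ responses, including $y_0$. This proves expressiveness and the dimension bound.

Fix $t\in(0,1)$ and $0\le k\le d-1$. Let
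$$k_1=\lceil(1-t)(k+1)\rceil-1,\qquad k_2=\lceil t(k+1)\rceil-1.$$
These are nonnegative integers with $k_1+k_2<k+1$, so $k_1+k_2\le k$. By Lemma 4(a) and $k_2+1\ge t(k+1)$,
$$\operatorname{tail}_{k_2}(T_v\pi_T)\le\Big(1-\frac{\log(k_2+1)+\log(1/t)}{\log d}\Big)_+\le1-\frac{\log(k+1)}{\log d}.$$
The same calculation bounds $\operatorname{tail}_{k_1}(T_u\pi)$ by the same quantity. Lemma 4(b) then gives $\pi_t\in\mathcal Z_d$.

For a fixed policy, truncation is continuous in the amount removed. As $t\to0$, both $u$ and the teacher's coefficient vanish, and the case $t\to1$ is symmetric. Thus the path is continuous. Moreover,
$$\operatorname{TV}(\pi_t,M_t)\le(1-t)u+tv=\frac{h(t)}{\log d}.$$
This bounds the remainder. If $\Delta_r\ge\gamma$, it also gives
$$J_r(\pi)-J_r(\pi_t)\le\frac{h(t)}{\log d}-\gamma t.$$
The dip bound follows by taking $c=\gamma\log d$ in
$$\max_{t\in[0,1]}\{h(t)-ct\}=\log(1+e^{-c}),\tag{11}$$
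where the maximum is attained at $t=1/(1+e^c)$. ∎

### B.2 Proof of Theorem 5

Write $m=\lfloor(d-1)^{1/j}\rfloor\ge2$, so that $\gamma=(m-1)\varepsilon$. Since $n(a)\ge1$ for $a>0$, the class contains every point mass.

**Dimension.** We claim that $n(a)\le m^i$ whenever $a\le(i+1)\gamma$. This holds for $i=0$. For $i\ge1$, repeatedly expand the term $n(a-\varepsilon)$ in the recursion until its argument is at most $i\gamma$. At most $m-1$ applications of the recursion are needed. They express $n(a)$ as a sum of at most $m$ terms with arguments at most $i\gamma$, which proves the claim by induction.

As $(j+1)\gamma\ge1$, we obtain $n(1)\le m^j\le d-1$. The constraint at $a=1$ therefore limits supports to $d$ responses.

**The path stays in the class.** The first and last segments of (5) stay in the class by Lemma 4(c). For the middle segment, the constraints with $a\le0$ are trivial. For $\gamma<a\le1$, Lemma 4(a) gives
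$$\operatorname{tail}_{n(a-\varepsilon)}(T_\varepsilon\pi)\le1-a,\qquad\operatorname{tail}_{n(a-\gamma)}(T_\gamma\pi_T)\le1-a.$$
For $0<a\le\gamma$, it gives
$$\operatorname{tail}_1(T_\varepsilon\pi)\le1-a,\qquad\operatorname{tail}_0(T_\gamma\pi_T)\le1-\gamma\le1-a.$$
In both cases the indices sum to $n(a)$. By Lemma 4(b), every point of the middle segment satisfies the constraint at $a$.

**Reward.** Let $\Delta_r\ge\gamma$. Then $J_r(T_\varepsilon\pi)\ge J_r(\pi)-\varepsilon$ and $J_r(T_\gamma\pi_T)\ge J_r(\pi_T)-\gamma\ge J_r(\pi)$. Hence (3) holds at all four vertices of (5), and by linearity along the whole path. ∎

### B.3 Proof of Proposition 1

The class contains all point masses and has supports of size at most $d$. Let $\ell=\log(2/\beta)$. If $\ell/d>\eta$, keeping the student unchanged has error at most $\eta\le\sqrt{\eta\ell/d}$.

Otherwise use the sampling update. Then $J_r(\pi')$ is an average of $d$ independent $[0,1]$-valued variables, and its mean is $J_r(M_\eta)$. Each variable keeps its old value with probability at least $1-\eta$, so its variance is at most $\eta$. By Bernstein's inequality, with probability at least $1-\beta$,
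$$|J_r(\pi')-J_r(M_\eta)|\le\sqrt{\frac{2\eta\ell}d}+\frac{2\ell}{3d}\le3\sqrt{\frac{\eta\ell}d}.\qquad∎$$

### B.4 Proof of Corollary 1

For item 1, combine Theorem 4 with Theorem 1 at $\delta=1/\log d$. For large $d$, the condition on $N$ follows from $N\ge d^7$.

For item 2, combine Theorem 4 with Theorem 2(a), using the same $\delta$, the step $\eta=1/(1+e^c)$, and (11). Item 3 follows from Theorems 2(b) and 5.

In the last statement, the lower bound is Theorem 3. For the upper bound, take the best of standing still, Theorem 4 and Proposition 1. ∎

### B.5 Technical Lemmas

**Lemma 1 (A set that no policy covers).** Let $\Pi$ have dimension at most $d$. Let $\delta\in(0,1)$, let $n\ge1$ be an integer, and suppose $N>8n^4/\delta^2$. Then some set $S$ of size $n$ satisfies $\Phi_{S,4d/\delta}(\pi)<\delta$ for every $\pi\in\Pi$.

*Proof.* Let $A_\pi=\{y:\pi(y)>\delta/(2n)\}$, so that $|A_\pi|\le2n/\delta$. By the Sauer–Shelah lemma, there are at most $\sum_{i\le d}\binom Ni\le(2N)^d$ distinct sets $A_\pi$.

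Choose $S$ uniformly among sets of size $n$. It contains any given $2d$ responses with probability at most $(n/N)^{2d}$. A union bound gives
$$\Pr\big[\exists\pi:\ |A_\pi\cap S|\ge2d\big]\le(2N)^d\Big(\frac{2n^2}{\delta N}\Big)^{2d}=\Big(\frac{8n^4}{\delta^2N}\Big)^d<1.$$
For a set $S$ outside this event and every $\pi\in\Pi$,
$$\Phi_{S,4d/\delta}(\pi)<2d\cdot\frac\delta{4d}+n\cdot\frac\delta{2n}=\delta.\qquad∎$$

**Lemma 2 (Safe paths pass near every mixture).** Let $\varepsilon,\tau,\gamma\ge0$. Suppose the policies $\pi_0=\pi,\pi_1,\dots,\pi_k=\pi_T$ satisfy (3) and $\operatorname{TV}(\pi_i,\pi_{i+1})\le\tau$. Then, for every $\eta\in[0,1]$, some $i$ satisfies
$$\operatorname{TV}(\pi_i,M_\eta)\le\varepsilon+\tau+\gamma\eta.$$

*Proof.* If no reward has $\Delta_r\ge\gamma$, then $\operatorname{TV}(\pi,\pi_T)<\gamma$ and $i=0$ works.

Otherwise, for each $i$, the linear program
$$\min\{\langle r,\pi_i-\pi\rangle:r\in[0,1]^{\mathcal Y},\ \Delta_r\ge\gamma\}$$
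is feasible and has value at least $-\varepsilon$. Duality gives $\lambda_i\ge0$ with
$$\langle r,\pi_i-\pi\rangle-\lambda_i(\Delta_r-\gamma)\ge-\varepsilon\qquad\text{for all }r\in[0,1]^{\mathcal Y}.$$
Equivalently, $\operatorname{TV}(\pi_i,M_{\lambda_i})\le\varepsilon+\gamma\lambda_i$. Here $M_\lambda$ may have negative entries when $\lambda>1$. Let
$$I_i=\{\lambda\ge0:\operatorname{TV}(\pi_i,M_\lambda)-\gamma\lambda\le\varepsilon+\tau\}.$$
Each $I_i$ is an interval, by convexity. The triangle inequality gives $\lambda_i\in I_i\cap I_{i+1}$ for $i<k$. Since $0\in I_0$ and $1\in I_k$, the union of these intervals contains $[0,1]$. ∎

**Lemma 3 (Vectors with a small Rademacher tail).** Let $s\ge1$ be an integer, let $b\ge0$, and let $\sigma$ be a uniform sign vector. If $\Pr[\langle\sigma,v\rangle>b]<(3/32)^s$, then there is a set $A$ of coordinates with
$$\sum_{i\in A}|v_i|\le2b,\qquad\sum_{i\notin A}v_i^2\le4b^2/s.$$

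*Proof.* Order the coordinates by decreasing magnitude, padding with zeros, and take $A=\{1,\dots,s\}$. For $1\le i\le s$, let
$$X_i=\sum_{k\ge0}\sigma_{i+ks}v_{i+ks},\qquad\rho_i=(\mathbb EX_i^2)^{1/2}.$$
The ordering gives $\rho_i\ge|v_i|$ and $\rho_i^2\ge\frac1s\sum_{l>s}v_l^2$.

Since $\mathbb EX_i^4\le3\rho_i^4$, the Paley–Zygmund inequality and symmetry give $\Pr[X_i\ge\rho_i/2]\ge3/32$. The $X_i$ are independent, so $\langle\sigma,v\rangle\ge\frac12\sum_i\rho_i$ with probability at least $(3/32)^s$. The hypothesis forces $\sum_i\rho_i\le2b$. Both conclusions follow from the two lower bounds on $\rho_i$. ∎

**Lemma 4 (Properties of tails).** For policies $p,q$ and integers $k,l\ge0$:

(a) $\operatorname{tail}_k(T_up)=(\operatorname{tail}_k(p)-u)_+$ for $u\ge0$.

(b) $\operatorname{tail}_{k+l}((1-t)p+tq)\le(1-t)\operatorname{tail}_k(p)+t\operatorname{tail}_l(q)$ for $t\in[0,1]$.

(c) If $q(y)\le p(y)$ for all $y\ne y_0$, then $\operatorname{tail}_k(q)\le\operatorname{tail}_k(p)$.

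*Proof.* Truncation preserves the order of the list and reduces each suffix sum by $u$, or to zero. This proves (a). For the other parts, note that
$$\operatorname{tail}_k(p)=\min_{|A|\le k}p\big(\mathcal Y\setminus(A\cup\{y_0\})\big).$$
Taking the union of minimizing sets for $p$ and $q$ proves (b). Using a minimizing set for $p$ proves (c). ∎
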